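# Prescribed-Time Control of Parameter-Varying Nonlinear Systems Beyond Strict-Feedback Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global prescribed-time designs for nonlinear plants with unknown, arbitrarily fast parameters rely on strict-feedback structure. We ask how much of that structure is needed. First, we construct one switching controller that knows only the plant order and the deadline, and measures the state exactly. It globally stabilizes every single-input plant with two properties: the plant is in strict-feedback form to first order at the origin, and the later variables can make the velocity of each state arbitrarily large, in either direction and relative to the velocities of the earlier states. Every equation may depend on all states and on the input. Second, we prove that these properties are also necessary for integrator chains with independent parameters of arbitrary size, provided the non-triangular regressors are monotone in magnitude and meet two regularity conditions at infinity. For these chains, stabilization is possible if and only if the non-triangular terms have zero slope at the origin and at infinity. The critical growth exponent is one at every distance from the diagonal. Finally, examples show that continuous time-invariant feedback cannot cover the same class, and that the converse fails for unrestricted regressors.

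## I. Introduction

Prescribed-time control brings the state to the origin by a deadline that does not depend on the initial condition. The time-varying gains of [1] achieved this for systems in normal form. They were later extended to strict-feedback-like systems [2] and to strict-feedback systems with unknown constant parameters [3]. Ye and Song [4] combined a change of time scale with the congelation of variables of [5] to treat
$$\dot x_i=x_{i+1}+\phi_i(x_1,\dots,x_i)^\top\theta(t),\qquad \dot x_n=b(t)u+\phi_n(x)^\top\theta(t),$$
where $\theta(t)$ may jump and has no known bound. They require the regressors, the sign of $b$ and a lower bound on $|b|$.

In these works the uncertainty in the $i$th equation is essentially bounded in terms of the first $i$ states. The model-free design of [6] likewise needs a triangular plant. Results for non-triangular uncertainty impose homogeneous growth bounds [7], restrict the size of the coupling [8], or give semiglobal practical stability [9]. The difficulty is peaking. Under the usual high-gain scaling $x_j=\mu^{j-1}z_j$, a term $|x_j|^c$ in the first equation overtakes the virtual control $x_2$ once $c>1/(j-1)$.

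Less is known about which restrictions are unavoidable. Wei [10] characterized patterns of uncertain entries that permit quadratic stabilization of linear systems. Converse results for prescribed-time control concern measurement noise [11] and gain growth [12]. We know of no sharp condition on the non-triangular nonlinearities that such control can tolerate.

This paper makes three contributions.

- We give one controller for a class of non-triangular, non-affine, nonlinearly parameterized plants (Theorem 1). The class contains the plants of [4] with bounded $b$. The controller needs no regressors, bounds or control directions.
- For chains whose regressors satisfy Assumption 3 below, we give a necessary and sufficient condition (Theorem 2). Necessity holds even for controllers that know the plant, the parameter bound and the past parameter values.
- We identify a setting in which strict-feedback form itself is necessary: monomial regressors in order at most three (Corollary 2). In order four this is false (Example 3).

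Several ingredients are classical. Rapid switching of virtual controls is used for known triangular systems in [13], and large inputs are used to isolate a dominant vector field in [14]. Searching a dense set of controllers goes back to [15], and switching on a violated bound to [16]. The new step is a nested search in which unsuccessful trials cause only a summable displacement of the earlier states. This lets the search finish globally without a model or a triangular structure.

Section II states the problem, Section III builds the controller, and Section IV proves the main results. Section V gives examples, and Section VI concludes.

*Notations:* $|\cdot|$ is the maximum norm and $\operatorname{sgn}0=1$. We write $x_{n+1}=u$, $y=(x,u)$, $\underline x_i=(x_1,\dots,x_i)$ and $\overline x_i=(x_i,\dots,x_{n+1})$. The classes $\mathcal K$ and $\mathcal{KL}$ have their usual meanings.

## II. Problem Formulation and Some Preliminaries

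### A. Problem Formulation

Consider
$$\dot x_i=f_i(x,u,\theta(t)),\qquad i=1,\dots,n,\tag{1}$$
with $x\in\mathbb R^n$ and $u\in\mathbb R$. A parameter signal is *admissible* if it is measurable with values in a compact set $\Theta$. The map $f$ is continuous, and locally Lipschitz in $y$ uniformly over $\Theta$. Both $f$ and $\Theta$ are unknown. The state is measured without noise.

**Assumption 1.** For every $l\in\{1,\dots,n\}$, $a\in\mathbb R^l$, $\sigma\in\{-1,1\}$ and $\kappa>0$, there is $w\in\mathbb R^{n+1-l}$ such that
$$\sigma f_l(a,w,\theta)>\kappa\Big(1+\sum_{i=1}^{l-1}|f_i(a,w,\theta)|\Big)\quad\text{for all }\theta\in\Theta.\tag{2}$$

**Assumption 2.** There are an integer $m\ge1$ and signs $\varsigma_1,\dots,\varsigma_n$ such that, for $|y|\le1$ and $\theta\in\Theta$,
$$f_i=b_i(\theta)x_{i+1}+d_i(y,\theta),\qquad \tfrac1m\le\varsigma_ib_i\le m,\qquad |d_i|\le m\big(|\underline x_i|+|y|^2\big).\tag{3}$$

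**Remark 1.** For smooth $f$, Assumption 2 says that the origin is an equilibrium whose linearization is in strict-feedback form, with coefficients $b_i$ of fixed sign. A strict-feedback plant satisfies Assumption 1 with $w=(\pm r,0,\dots,0)$ and $r$ large. However, (2) also allows the earlier equations to depend unboundedly on $w$.

A *causal controller* assigns a locally integrable input on $[0,T)$ to each initial state and admissible signal. For a given initial state, signals that agree almost everywhere on $[0,t]$ must receive inputs that agree almost everywhere on $[0,t]$. Every well-posed deterministic feedback, whether static, adaptive or hybrid, is of this kind.

**Definition 1** (cf. [4]). A causal controller *stabilizes (1) in time $T$* if there is $\varrho\in\mathcal{KL}$ such that, for all initial states and admissible signals, the solution exists on $[0,T)$ and
$$|x(t)|\le\varrho\big(|x(0)|,1/(T-t)\big).$$

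For the converse we consider chains
$$\dot x_i=b_i(t)x_{i+1}+\phi_i(x)^\top\theta_i(t),\qquad \tfrac1\delta\le b_i\le\delta,\quad|\theta_i|\le\delta.\tag{4}$$
The vector regressors $\phi_i$ are smooth, vanish at zero, and may depend on the whole state. All parameters vary independently, and $\delta\ge1$ is arbitrary.

**Assumption 3** (used only for necessity). Each component $\varphi$ of $\phi_i$ either depends only on $\underline x_i$ or has the following properties.

1. $|\varphi(x)|\le|\varphi(x')|$ whenever $|x_k|\le|x_k'|$ for all $k$.
2. For $i<j\le n$ and $a\in\mathbb R^{j-1}$, the slope $\lambda_j(a)=\lim_{r\to\infty}|\varphi(a,r,0,\dots,0)|/r$ exists in $[0,\infty]$.
3. If $\lambda_j\not\equiv0$, then $\lambda_j(a)>0$ for some $a$ with $a_k=0$ for $i<k<j-1$.

**Remark 2.** Property 3 is automatic for $n\le3$. It also holds if $\varphi$ involves just one of $x_{i+1},\dots,x_n$, or two consecutive ones.

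### B. Useful Lemmas

The first lemma is a local version of the time-varying high-gain design of [1], [2].

**Lemma 1.** For each tuple $(m,\varsigma_1,\dots,\varsigma_n)$ and each $\tau\in(0,1]$, there are a continuous gain $F:[0,\tau)\to\mathbb R^{1\times n}$ and constants $\rho,\Gamma>0$ with the following property. If (3) holds with this tuple and $|x(s)|\le\rho$, then $u=F(t-s)x$ gives
$$|y(t)|\le\Gamma(s+\tau-t)|x(s)|,\qquad s\le t<s+\tau.\tag{5}$$

*Proof:* See Appendix I. ∎

**Lemma 2.** Suppose a causal controller stabilizes (4) in time $T$. Fix an initial state, a component $\varphi$ of some $\phi_i$, and $\gamma>0$. There is an admissible piecewise constant signal in which all $b_k=1$ and all other parameters vanish, except the coefficient $\vartheta$ of $\varphi$, such that
$$\vartheta(t)\varphi(x(t))\ge\delta|\varphi(x(t))|-\gamma,\qquad0\le t<T.\tag{6}$$

*Proof:* See Appendix II. ∎

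## III. Prescribed-Time Control Design

To move $x_l$, we hold the later variables near a value $w$ that satisfies (2). Cancelling their disturbances continuously could require values that upset the earlier equations. We therefore let them drift briefly, and then reset them by a faster procedure of the same kind. The value $w$ is found by trial.

### A. Recursive Transfer Procedure

Treat time as an additional state $x_0=t$, with $f_0=1$. We define a procedure $\mathsf M_l(v,\varepsilon)$ for a target $v=(v_l,\dots,v_{n+1})$ and a tolerance $\varepsilon\in(0,1]$. Its task is to bring $\overline x_l$ near $v$ while barely changing $x_0,\dots,x_{l-1}$.

The procedure $\mathsf M_{n+1}(v,\varepsilon)$ sets $u=v$ and takes no time. For each $l\le n$, fix a sequence $(w_k,\eta_k)_{k\ge1}$ in which every element of $\mathbb Q^{n+1-l}\times(\mathbb Q\cap(0,1])$ occurs infinitely often. Then $\mathsf M_l(v,\varepsilon)$ runs trials $k=1,2,\dots$, with starting times $s_k$, as follows.

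*Step 1 (initialize):* From the current state compute
$$D=|v_l-x_l|,\qquad\sigma=\operatorname{sgn}(v_l-x_l),\qquad\kappa=2\lceil D+1\rceil/\varepsilon.$$
Define
$$G(s,t)=\kappa\sum_{i=0}^{l-1}|x_i(t)-x_i(s)|-\sigma\big(x_l(t)-x_l(s)\big),\tag{7}$$
$$\varepsilon_k=2^{-k-2}\varepsilon,\qquad\varepsilon_{kp}=2^{-p-2}\min\Big\{\eta_k,\frac{\varepsilon_k}{n\kappa+1}\Big\}.\tag{8}$$
Start trial $k=1$ with $p=1$.

*Step 2 (reset):* Run $\mathsf M_{l+1}(w_k,\varepsilon_{kp})$ to completion.

*Step 3 (coast):* Hold $u$ constant until one of the following tests holds, possibly at once. If several hold, use the first.

- (T1) $\sigma(x_l-v_l)\ge0$. Go to Step 4.
- (T2) $\max_{s_k\le s\le t}G(s,t)\ge\varepsilon_k$. Start trial $k+1$ with $p=1$, and go to Step 2.
- (T3) $|\overline x_{l+1}-w_k|\ge\eta_k$. Increase $p$ by one, and go to Step 2.

*Step 4 (finish):* Run $\mathsf M_{l+1}((v_{l+1},\dots,v_{n+1}),\varepsilon/2)$ and stop.

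### B. Supervisor

Enumerate the tuples $(m,\varsigma_1,\dots,\varsigma_n)$ by $q=1,2,\dots$. Put $\tau_q=2^{-q-1}\min\{T,1\}$, and let $F_q,\rho_q,\Gamma_q$ be given by Lemma 1. Stage 1 starts at time zero. Stage $q$ has two steps.

*Step 1:* If $|x|>\rho_q$, run $\mathsf M_1(0,\min\{\rho_q,\tau_q\})$. Let $s$ be the time at the end of this step. If $x(s)=0$, set $u=0$ forever.

*Step 2:* Apply $u=F_q(t-s)x$ on $[s,s+\tau_q)$. Pass to stage $q+1$ at the first time at which
$$|y(t)|\ge2\Gamma_q(s+\tau_q-t)|x(s)|.\tag{9}$$
If there is no such time, set $u=0$ from $s+\tau_q$ on.

This controller depends only on $n$ and $T$. We denote it by $\mathcal C_{n,T}$.

## IV. Main Results & Stability Analysis

### A. Main Theorems

**Theorem 1 (Prescribed-Time Control Without Triangular Structure).** Let (1) satisfy Assumptions 1 and 2, and apply $\mathcal C_{n,T}$. There are $T'<T$ and $\alpha\in\mathcal K$, depending only on $f$, $\Theta$ and $T$, such that for every initial state and admissible signal:

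1. the closed loop has a unique solution on $[0,\infty)$, with finitely many switches;
2. $|x(t)|+|u(t)|\le\alpha(|x(0)|)$ for all $t$;
3. $x(t)=0$ and $u(t)=0$ for $t\ge T'$.

In particular, $\mathcal C_{n,T}$ stabilizes (1) in time $T$.

**Remark 3.** The input can be made continuous. Regard $u$ as a state with $u(0)=0$, and $\dot u$ as the input. The extended plant again satisfies Assumptions 1 and 2, so $\mathcal C_{n+1,T}$ applies.

**Theorem 2 (Necessary and Sufficient Condition).** Fix $T>0$, and let (4) satisfy Assumption 3. The following are equivalent.

- (a) $\mathcal C_{n,T}$ stabilizes (4) in time $T$ for every $\delta$.
- (b) For every $\delta$, some causal controller stabilizes (4) in time $T$. It may depend on $\delta$ and on the regressors.
- (c) For all $1\le i<j\le n$ and $a\in\mathbb R^{j-1}$,
$$\frac{\partial\phi_i}{\partial x_j}(0)=0,\qquad\lim_{|r|\to\infty}\frac{\phi_i(a,r,0,\dots,0)}{r}=0.\tag{10}$$

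The implications (c)⇒(a)⇒(b) hold without Assumption 3.

**Remark 4.** Condition (10) restricts growth in $x_j$ only where the later states vanish. For $n=3$, the regressor $x_1e^{x_2^2}\operatorname{arsinh}x_3$ is therefore tolerable in the first equation. The regressor $x_1x_3$ is not.

### B. Two Corollaries

**Corollary 1 (Critical Exponent).** Let each $\phi_i$ consist of arbitrary smooth functions of $\underline x_i$ that vanish at zero, together with
$$x_1\prod_{j=i+1}^n(1+x_j^2)^{c_{ij}/2},\qquad c_{ij}\ge0.$$
Then (4) can be stabilized in time $T$ for every $\delta$ if and only if all $c_{ij}<1$.

**Corollary 2 (Necessity of Strict-Feedback Form).** Let all regressor components be nonconstant monomials. Suppose that $n\le3$, or more generally that each monomial in equation $i$ contains at most one of $x_{i+1},\dots,x_n$, or two consecutive ones. Then (4) can be stabilized in time $T$ for every $\delta$ if and only if each $\phi_i$ depends only on $\underline x_i$.

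### C. Stability Analysis

The main work is to show that the transfer procedure succeeds.

**Lemma 3.** Let Assumption 1 hold. For each $l\le n+1$, $R>0$ and $\varepsilon\in(0,1]$, there is $N$ with the following property. If $\mathsf M_l(v,\varepsilon)$ is called with $|x|,|v|\le R$, then for every admissible signal:

1. it terminates after at most $N$ switches, with $|y|\le N$ throughout;
2. each of $x_0,\dots,x_{l-1}$ stays within $\varepsilon$ of its value at the call;
3. at termination, $|\overline x_l-v|\le\varepsilon$.

*Proof:* The case $l=n+1$ is immediate. Assume the lemma for $l+1$, so that every reset terminates.

*Step 1 (the earlier states are confined).* The triangle inequality gives $G(s,t)\le G(s,t')+G(t',t)$ for $s\le t'\le t$. If $s$ and $t$ lie in the $p$th reset of trial $k$, the induction hypothesis gives
$$G(s,t)\le2(n\kappa+1)\varepsilon_{kp}\le2^{-p-1}\varepsilon_k.\tag{11}$$
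Thus all resets of trial $k$ together contribute at most $\varepsilon_k/2$. By (T2), $G(s,t)\le2\varepsilon_k$ for any $s\le t$ in that trial. Summing over trials, we have, until the finishing call,
$$G(s,t)\le2\sum_{k'\ge k}\varepsilon_{k'}=2^{-k}\varepsilon\qquad\text{for }s_k\le s\le t.\tag{12}$$

By (T1), every reset starts with $\sigma(x_l-v_l)\le0$. Hence $\sigma(x_l-v_l)\le\varepsilon/2$ until the finishing call. Take $k=1$ and $s=s_1$ in (12), and use the choice of $\kappa$. This yields
$$\sum_{i=0}^{l-1}|x_i(t)-x_i(s_1)|\le\frac\varepsilon2,\qquad-\frac\varepsilon2\le\sigma\big(x_l(t)-x_l(s_1)\big)\le D+\frac\varepsilon2.\tag{13}$$
So $\underline x_l$ stays in the cube $Q=\{|a|\le R+1\}$ and the elapsed time is at most $\varepsilon/2$, however many trials are made.

*Step 2 (each trial is finite).* During a coast of trial $k$, $y$ lies in the compact set $Q\times\{|w-w_k|\le\eta_k\}$. Let $L_k\ge1$ bound $|f|$ there. A coast starts within $\eta_k/2$ of $w_k$, so one that ends by (T3) lasts at least $\eta_k/(2L_k)$. Trial $k$ therefore has at most $1+L_k/\eta_k$ coasts, and it ends by (T1) or (T2).

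*Step 3 (the number of trials is bounded).* Since $D\le2R$, the pair $(\sigma,\kappa)$ has finitely many possible values. Fix one. Inequality (2) is strict and $\Theta$ is compact, so (2) persists under small changes of $(a,w)$. By compactness of $Q$, there are $r>0$ and a finite set $\mathcal W$ of rational pairs with this property: for each $a\in Q$, some $(w,\eta)\in\mathcal W$ makes (2) hold at all points $(a',w')$ with $|a'-a|\le r$ and $|w'-w|\le\eta$.

Choose $k_0$ with $2^{-k_0}\le r/4$. Split the indices $k\ge k_0$ into consecutive finite blocks, each of which uses every pair in $\mathcal W$. Consider a block whose trials all end by (T2). Let it occupy $[t',t'']$, and put $a=\underline x_l(t')$.

We claim that $|\underline x_l(t)-a|\ge r$ for some $t\in[t',t'']$. Otherwise, take a trial $k$ of the block that uses the pair associated with $a$. By (2), $G\le0$ on every subinterval of its coasts. By (11), $G\le\varepsilon_k/2$ throughout that trial. It then cannot end by (T2), a contradiction.

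At such a time $t$, (12) gives $G(t',t)\le r/4$. Since $\kappa\ge1$, it follows that $\sigma(x_l(t)-x_l(t'))\ge3r/4$, whichever coordinate has moved by $r$. Also $G(t,t'')\le r/4$, so
$$\sigma\big(x_l(t'')-x_l(t')\big)\ge r/2.$$
Because $|x_l|\le R+1$, there are at most $4(R+1)/r$ such blocks. Thus (T1) occurs after a number of trials that is bounded uniformly in the initial state, the target and the signal.

*Step 4 (conclusion).* At (T1) we have $|x_l-v_l|\le\varepsilon/2$. The finishing call and (13) give assertions 2 and 3. The number of calls to $\mathsf M_{l+1}$ is uniformly bounded. Their initial states and targets lie in a fixed bounded set, and their tolerances lie in a fixed finite set. The induction hypothesis now gives assertion 1. ∎

***Proof of Theorem 1.*** Let $q^*$ index a tuple for which (3) holds. By Lemma 3 with $l=1$, Step 1 of stage $q$ lasts at most $\tau_q$ and ends with $|x|\le\rho_q$.

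During Step 2, test (9) enforces $|y|\le2\Gamma_q|x(s)|$, even if the tuple is wrong. Hence there is no finite escape. If (9) never occurs, then $y(t)\to0$ as $t\to s+\tau_q$, and the state stays at zero afterwards by uniqueness.

By Lemma 1, test (9) cannot occur in stage $q^*$. So at most $q^*$ stages are used, and they end by
$$\sum_{q\le q^*}2\tau_q\le(1-2^{-q^*})T=:T'.$$
This proves assertions 1 and 3.

Lemma 3 and (9) bound $|y|$ uniformly for $|x(0)|\le R$. If $|x(0)|$ is small enough, induction on $q\le q^*$ shows that $\mathsf M_1$ is never called and that $|y|\le C|x(0)|$ for a constant $C$. The worst-case bound is thus finite for every $R$ and tends to zero with $R$, so a function of class $\mathcal K$ dominates it. This proves assertion 2. Definition 1 holds with $\varrho(r,\mu)=\alpha(r)\exp(1/(T-T')-\mu)$. ∎

***Proof of Theorem 2.*** Assume (c). The first condition in (10) and Taylor's theorem give Assumption 2. For Assumption 1, take $w=(\sigma r,0,\dots,0)$. As $r\to\infty$, we have $\sigma f_l\ge r/\delta-o(r)$ and $f_i=o(r)$ for $i<l$, uniformly in the parameters. Theorem 1 gives (a), and (a) implies (b).

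Now assume (b), and suppose (10) fails for a component $\varphi$ of $\phi_i$ and an index $j>i$. There are two cases.

- *Failure at infinity.* By Assumption 3 there are $c,R>0$ such that
$$|x_j|\le R+|\varphi(x)|/c\quad\text{whenever }x_1,\dots,x_i\ge R\text{ and }|x_{j-1}|\ge R.\tag{14}$$
- *Failure at the origin.* Monotonicity gives $|\varphi(x)|\ge|\varphi(x_je_j)|\ge c|x_j|$ on some ball $|x|\le r_0$, where $e_j$ is the $j$th unit vector and $c>0$. So (14) holds on that ball with $R=0$.

Put $H=T^{j-i-1}$ and $C_R=HR(1+T)$. Choose $\delta\ge\max\{1,H/c\}$, and take the controller given by (b). Start from
$$x_1=\dots=x_i=X,\qquad x_{i+1}=\dots=x_n=0,\qquad X>R+C_R.$$
In the second case, take $X$ so small that Definition 1 keeps the state in the ball. Apply Lemma 2 with $\gamma T<X-R-C_R$, and put $J(t)=\int_0^t|\varphi(x(s))|\,ds$.

Let $[0,t_1)$ be the maximal subinterval of $[0,T)$ on which $x_i>R$. On it, $x_{i-1},\dots,x_1$ are nondecreasing, so they also exceed $R$. We claim that
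$$\Big|\int_0^tx_{i+1}(s)\,ds\Big|\le C_R+\frac HcJ(t),\qquad t<t_1.\tag{15}$$
For $j=i+1$, integrate (14). For $j\ge i+2$, (14) bounds $\dot x_{j-1}=x_j$ whenever $|x_{j-1}|\ge R$. Hence
$$|x_{j-1}(t)|\le R(1+T)+J(t)/c.$$
Integrating $j-i-1$ times gives (15), because $J$ is nondecreasing.

By (6) and (15),
$$x_i(t)\ge X-C_R-\gamma T+(\delta-H/c)J(t)\ge X-C_R-\gamma T>R.$$
Thus $t_1=T$, and $x_i$ stays bounded away from zero. This contradicts (b). ∎

***Proof of Corollaries 1 and 2.*** In both cases properties 1 and 2 of Assumption 3 are clear.

In Corollary 1 the derivatives in (10) vanish. If $c_{ij}<1$, then $\lambda_j\equiv0$. Otherwise $\lambda_j(1,0,\dots,0)>0$. So property 3 holds, and Theorem 2 gives the result.

In Corollary 2, property 3 follows from Remark 2. A monomial whose last variable is $x_j$, with $j>i$, has $\lambda_j(1,\dots,1)>0$. So (10) holds exactly when there is no such monomial. ∎

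## V. Examples

### Example 1: Continuous Time-Invariant Feedback Is Not Enough

Take $0<c<1$ and an integer $N\ge2$ with $2Nc\ge1$. The plant
$$\dot x_1=x_2+\theta_1x_1(1+u^2)^{c/2},\qquad\dot x_2=u+\theta_2\psi(x),\qquad\psi=(x_1^2+x_2^2)^N,$$
with $|\theta_i|\le1$, satisfies Assumptions 1 and 2. Yet no continuous feedback $u=k(x)$ makes the origin globally attractive, even for constant parameters. Three cases cover all possibilities on the half-plane $x_1\ge1$.

- If $|k|\le\psi$ at $(1,0)$, that point is an equilibrium for some $\theta$.
- If $|k|=\psi$ at some point, then $x_1(1+k^2)^{c/2}\ge\psi^c\ge|x_2|$ there. That point is again an equilibrium for some $\theta$.
- Otherwise, $|k|>\psi$ on the whole half-plane. For $\theta=0$, a solution from $(2,0)$ has $x_2$ monotone with $|\dot x_2|\ge(1+x_2^2)^2$. Meanwhile $x_1$ changes by at most $\int_0^\infty r(1+r^2)^{-2}dr=1/2$. The solution escapes in finite time.

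The resets avoid this obstruction by alternating between input values, in the spirit of relaxed controls [17].

### Example 2: The Converse Needs Monotonicity

In (4), let $n=3$, $\phi_1=x_1x_2e^{-x_3^2}$ and $\phi_2=\phi_3=0$. Then (10) fails, and only property 1 of Assumption 3 is violated. Assumptions 1 and 2 still hold for every $\delta$; for $l=1$, take $w=(\sigma r,r,0)$. So Theorem 1 applies.

### Example 3: The Converse Needs Property 3

In (4), let $n=4$, $\phi_1=x_1x_2x_4$ and $\phi_2=\phi_3=\phi_4=0$. Then (10) fails, and only property 3 is violated. We show that (b) nevertheless holds. Fix $\delta$ and a bounded set of initial states.

A *kick* to $v$ starts with $x_4=0$ and uses $\sigma=\operatorname{sgn}(v-x_3)$. Apply $u=\sigma W^3$ until $|x_4|=W$ or $x_3=v$. Then apply $u=0$ until $x_3=v$, and $u=-\sigma W^3$ until $x_4=0$.

As $W\to\infty$, the duration, the overshoot of $x_3$ and the change in $x_2$ are all $o(1)$. Since $x_3$ moves monotonically, $\int|x_4|\,dt$ stays bounded. The first equation is linear in $x_1$. By Gronwall's inequality, $x_1$ stays bounded, and it changes by $o(1)$ if $x_1$ or $x_2$ is $o(1)$ at the start.

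Bring $x_4$ to zero with a large constant input, and then proceed as follows. Waiting means $u=0$, and a wait is omitted if its variable already vanished during the kick.

1. Kick to $-r_1\operatorname{sgn}x_2$ and wait until $x_2=0$. This takes time $O(1/r_1)+o(1)$.
2. Kick to $-r_2\operatorname{sgn}x_1$ and wait until $x_1=0$. This takes time $O(r_2^{-1/2})+o(1)$. It leaves $|x_2|\le V$, with $V$ independent of $W$.
3. Kick to $-r_3\operatorname{sgn}x_2$ and wait until $x_2=0$. This takes time at most $\delta V/r_3+o(1)$ and leaves $|x_1|\le\delta^2V^2/r_3+o(1)$.
4. Kick to $0$.

Choose $r_1,r_2,r_3,W$ large, in that order. The state then enters any given ball about the origin in any given time, with uniformly bounded signals. Lemma 1 completes the transfer, and it is used alone for small initial states. Definition 1 follows as in the proof of Theorem 1.

## VI. Conclusions

Global prescribed-time control under unknown, arbitrarily fast parameters does not require strict-feedback form. First-order triangularity at the origin and the dominance condition (2) suffice, and one controller serves all such plants of a given order. For chains satisfying Assumption 3, with parameters of arbitrary size, the two zero-slope conditions (10) decide solvability.

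These are existence results for one input and exact state measurement. We give no useful bound on the peak input or the number of switches, and we claim no robustness to noise. A criterion for unrestricted regressors remains open. Example 3 shows that it must account for the sets on which the regressors vanish.

## Appendix I: Proof of Lemma 1

We first recall a standard backstepping fact (cf. [10]). There are a positive definite quadratic form $V$ and a row $K$ such that the chain $\dot z_i=b_iz_{i+1}$, with $z_{n+1}=Kz$, satisfies $\dot V\le-|z|^2$ whenever $1/m\le\varsigma_ib_i\le m$.

To see this, suppose $V_i$ and $K_i$ work for the first $i$ equations, starting from $V_0=0$ and $K_0=0$. Put $e=z_{i+1}-K_i\underline z_i$. The derivative of $V_i+e^2$ is at most
$$-|\underline z_i|^2+C|e|\big(|\underline z_i|+|e|\big)+2b_{i+1}ez_{i+2}.$$
It is negative definite for $z_{i+2}=-\varsigma_{i+1}Le$ with $L$ large. Rescaling the form completes the induction.

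Now let $\mu=\Lambda/(s+\tau-t)\ge\Lambda\ge1$, $z_i=\mu^{1-i}x_i$ and $u=\mu^nKz$. Then
$$\dot z_i=\mu b_iz_{i+1}-(i-1)\frac\mu\Lambda z_i+\mu^{1-i}d_i,\qquad|y|\le C\mu^n|z|.$$
Here and below, $C$ and $c$ denote positive constants independent of $\Lambda$. Take $\Lambda$ large. While $\mu^{2n}|z|\le1$, we have $|y|\le1$ and $|\mu^{1-i}d_i|\le C|z|$. Therefore
$$\dot V\le-\mu(1-C/\Lambda)|z|^2\le-2c\mu V.$$
Enlarge $\Lambda$ so that $c\Lambda\ge2n$. Integration gives
$$\mu(t)^{2n}|z(t)|\le C\mu(s)^{2n}|x(s)|.$$
Choose $\rho$ so that the right side is less than one. The estimate then holds on the whole interval. Finally, $|y|\le C\mu(s)^{2n}\mu^{-n}|x(s)|$, which implies (5). ∎

## Appendix II: Proof of Lemma 2

Put $t_0=0$. Given the signal on $[0,t_k)$, causality determines $x(t_k)$. Continue with $\vartheta=\delta\operatorname{sgn}\varphi(x(t_k))$. Let $t_{k+1}$ be the first later time at which
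$$|\varphi(x(t))-\varphi(x(t_k))|=\gamma/(2\delta).$$
If there is no such time before $T$, stop. Changes to the signal after $t_{k+1}$ do not affect the solution up to $t_{k+1}$, and (6) holds on $[t_k,t_{k+1})$.

Suppose the construction never stopped. It would define an admissible signal, extended by $\vartheta=0$ after $\lim t_k$. For that signal $\varphi(x(t))$ extends continuously to $[0,T]$, because the controller stabilizes the plant. Uniform continuity rules out infinitely many consecutive increments of size $\gamma/(2\delta)$. Hence the construction stops after finitely many steps. ∎
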